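# On Bayesian Softmax-Gated Mixture-of-Experts Models under Hard Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax-gated mixtures of experts are often fitted to data in which every input belongs to a single regime. The regimes are then counted by the marginal likelihood or by its variational lower bound (ELBO). We develop the asymptotic theory of this practice for linear Gaussian experts with the usual Gaussian priors. The log evidence and the ELBO fall short of the true log-likelihood by $\Gamma n^{2/3}$, where $\Gamma$ solves an explicit variational problem on the routing boundaries. The posterior contracts in Hellinger distance at the exact rate $n^{-1/6}$, and with two regimes its credible balls have vanishing coverage. Model selection also fails. If one gate is fixed at zero, both the posterior and the ELBO reject the true number of regimes for every hard-routed distribution we consider. If the gates are exchangeable, both reject two regimes whenever their variances differ, and the posterior is generically inconsistent with four or more. This disproves the consistency suggested by the experiments of Bariletto, Nguyen, Ho and Rinaldo (2026), in their own setting. Finally, a heavy-tailed temperature combined with load balancing gives consistent selection and optimal rates up to logarithms.

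## 1. Introduction

Mixture-of-experts (MoE) models were proposed by Jacobs et al. (1991) as a way of dividing an input space among specialized predictors. In the ideal outcome each region is served by one expert. We call this *hard routing*. It describes threshold regressions, piecewise linear systems and top-1 expert layers. Models are nevertheless usually fitted with a softmax gate, because the likelihood is then smooth. Bayesian treatments put Gaussian priors on the gate and compare model sizes through the evidence or the ELBO (Waterhouse et al., 1996; Bishop and Svensén, 2003).

Bariletto et al. (2026) recently analyzed such models when the true gate is itself a softmax with parameters in a compact set. They obtained nearly parametric contraction rates, and consistency for the number of experts at prior-almost every parameter. They also recommended ELBO maximization and left its analysis open. All of their supporting experiments generate data by hard routing, and from these they concluded that the ELBO appears to recover the number of regimes. No existing theorem covers that situation, since the truth lies at infinity in the parameter space.

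The behavior there comes from a simple competition. A gate of slope $T$ blurs a slab of width $1/T$ around each boundary, which loses about $n/T$ in log-likelihood. A Gaussian prior charges about $T^2$ for that slope. The posterior therefore settles at $T\asymp n^{1/3}$, at a total cost of order $n^{2/3}$. An extra expert that saves any fixed fraction of this cost outweighs the logarithmic Occam penalty.

To decide whether such a saving exists, one needs the exact constant in front of $n^{2/3}$. We compute it and derive the consequences for density estimation, parameter estimation and model selection. No compactness is assumed, so the priors and the variational family used in practice are covered as they stand. We then give a prior under which the slow rates and the inconsistency disappear.

**Plan of the article.** Section 2 reviews related work and Section 3 fixes the setting. Section 4 treats the evidence and density estimation, Section 5 parameter estimation, and Section 6 model selection. Section 7 analyzes the modified prior and Section 8 concludes. All proofs are in Appendix A.

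## 2. Related literature

Besides Bariletto et al. (2026), the closest positive results are the consistency theorems for ELBO selection in regular models (Zhang and Yang, 2024) and in finite mixtures (Wang and Yang, 2024). In those settings, and in singular models generally, the evidence penalty is a multiple of $\log n$ (Watanabe, 2009; Bhattacharya et al., 2020). Estimation rates for softmax and top-$K$ gates with bounded parameters are given by Nguyen et al. (2023, 2024). Norets and Pati (2017) prove adaptive posterior rates for smooth conditional densities.

Two inconsistency results are well known for ordinary mixtures. Miller and Harrison (2014) study priors with infinitely many components. Cai et al. (2021) study truths that are separated from every mixture of a fixed size. Neither mechanism operates here: our models are finite, and the one of correct size approximates the truth arbitrarily well in Kullback–Leibler divergence.

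Rastegar (2026) studies the soft-to-hard limit of the population squared loss. He bounds the soft-to-hard gap by the mass of a boundary layer and proves $\Gamma$-convergence to the hard risk on compact sets. We share the boundary-layer viewpoint, but need the variational limit of the next-order term, on an unbounded space and for a random likelihood.

Loss of coverage under oversmoothing priors is familiar in nonparametric problems (Knapik et al., 2011), as is the use of a random scale (van der Vaart and van Zanten, 2009). Our modified prior combines the latter idea with load balancing (Shazeer et al., 2017), which here plays the role of a non-local prior (Fúquene et al., 2019).

## 3. Formal setup

We observe iid pairs $\mathcal D_n=(X_i,Y_i)_{i=1}^n$, with $X$ uniform on $\mathbb X=[-1,1]^d$. Affine functions on $\mathbb R^d$ are identified with their coefficients in $\mathbb R^{d+1}$, and $|\cdot|$ is the Euclidean norm. An expert $\eta=(\beta,\log\sigma^2)$ has density $\varphi_\eta(y\mid x)=\mathcal N(y\mid\beta(x),\sigma^2)$, with $\beta$ affine. Given affine gates $\alpha_1,\dots,\alpha_K$, put
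$$
f_\theta(y\mid x)=\sum_{k=1}^K w_k(x)\,\varphi_{\eta_k}(y\mid x),\qquad w_k=\frac{e^{\alpha_k}}{\sum_l e^{\alpha_l}},\qquad \theta=(\alpha,\eta)\in\Theta_K=\mathbb R^{K(2d+3)} .
$$

### 3.1 Hard routing and basic assumptions

The truth is given by affine functions $\alpha_1^\star,\dots,\alpha^\star_{K^\star}$ and experts $f_j=\varphi_{\eta_j^\star}$. Its conditional density is
$$
f^\star(\cdot\mid x)=f_j(\cdot\mid x)\quad\text{on the cell}\quad C_j=\{x\in\mathbb X:\alpha_j^\star(x)=\max_k\alpha_k^\star(x)\}.
$$
Write $j^\star(x)$ for the cell containing $x$. We call $F_{jk}=C_j\cap C_k$ a *facet* if it has dimension $d-1$. The following assumptions hold throughout.

**Assumption 1.** $K^\star\ge2$, the $\alpha_j^\star$ are distinct, and every cell has nonempty interior.

**Assumption 2.** For every facet $F$ and all $l\ne l'$, we have $f_l(\cdot\mid z)\neq f_{l'}(\cdot\mid z)$ for some, hence almost every, $z\in F$.

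Assumption 2 is generic. It holds, for example, when the variances are distinct.

Let $\nu_{jk}$ be the signed distance to the hyperplane of $F_{jk}$, positive on $C_j$. The gates compatible with the facets form the linear space
$$
\mathcal V=\{A=(A_1,\dots,A_{K^\star}): A_j-A_k=J_{jk}(A)\,\nu_{jk}\text{ for some }J_{jk}(A)\in\mathbb R,\text{ for every facet }F_{jk}\}.
$$
Let $J_{\min}(A)$ be the smallest of the jumps $J_{jk}(A)$, and let $\mathcal V_+=\{A\in\mathcal V:J_{\min}(A)>0\}$. Note that $\alpha^\star\in\mathcal V_+$.

### 3.2 Priors, evidence and losses

Under the *exchangeable prior* $\Pi_K$, all parameters are independent, with $\alpha_k\sim\mathcal N(0,\tau_\alpha I)$, $\beta_k\sim \mathcal N(0,\tau_\beta I)$ and $\sigma_k^2$ inverse-gamma. The *anchored prior* is the same except that $\alpha_K=0$, the usual identifiability convention. Hyperparameters are arbitrary and fixed, and the prior is exchangeable unless stated otherwise. The number of experts $\kappa$ has a prior that is positive on a finite set $\mathcal K$.

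Let $R_n(\theta)=\prod_i f_\theta(Y_i\mid X_i)/f^\star(Y_i\mid X_i)$. The evidence and the optimized ELBO, both normalized by the true likelihood, are
$$
Z_K=\int R_n\,d\Pi_K,\qquad \mathcal E_K=\sup_q\{\mathbb E_q\log R_n-\mathrm{KL}(q,\Pi_K)\}\le\log Z_K .
$$
Here $q$ ranges over the fully factorized Gaussians, or over any larger family. The ELBO selects $\widehat K\in\arg\max_{K\in\mathcal K}\mathcal E_K$.

Let $h_x^2(\theta)=\int(\sqrt{f_\theta}-\sqrt{f^\star})^2dy$ and $\mathrm{KL}_x(\theta)=\int f^\star\log(f^\star/f_\theta)\,dy$ at the input $x$. Their averages over $X$ are $h^2(\theta)$ and $\mathrm{KL}(\theta)$. Let $k(x)$ be the least index maximizing $\alpha_k(x)$. When $K=K^\star$, we label the experts so that $|\eta-\eta^\star|$ is minimal, and define the *routing error* $\mathcal M(\theta)=\mathbb P(k(X)\neq j^\star(X))$.

We write "whp" for "with probability tending to one". Constants $c,C>0$ may depend on the truth, the prior and $K$.

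## 4. Evidence and density estimation

Fix $z\in F_{jk}$. Let $p_t=e^t/(1+e^t)$ and $m_t=p_tf_j+(1-p_t)f_k$, with all densities conditional on $z$. If the fitted logit equals $b$ on the true boundary, the loss accumulated in crossing it is
$$
e_{jk}(z,b)=\int_b^\infty \mathrm{KL}(f_j,m_t)\,dt+\int_{-\infty}^b\mathrm{KL}(f_k,m_t)\,dt .
$$
For $A\in\mathcal V_+$ and affine offsets $a=(a_1,\dots,a_{K^\star})$, define
$$
\mathcal F(A,a)=\sum_{F_{jk}}\frac{2^{-d}}{J_{jk}(A)}\int_{F_{jk}}e_{jk}\big(z,a_j(z)-a_k(z)\big)\,dz+\frac{|A|^2}{2\tau_\alpha},\qquad \Gamma=\inf_{A,a}\mathcal F(A,a).
$$
Each facet is counted once, and $dz$ is surface measure (a point mass if $d=1$). Since $\inf_be_{jk}(z,b)>0$ for almost every $z$,
$$
\mathcal F(A,a)\ge \frac{c}{J_{\min}(A)}+\frac{|A|^2}{2\tau_\alpha}, \tag{1}
$$
and therefore $0<\Gamma<\infty$.

**Theorem 1.**

(i) Both $n^{-2/3}\log Z_{K^\star}$ and $n^{-2/3}\mathcal E_{K^\star}$ converge in probability to $-\Gamma$.

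(ii) If $K>K^\star$ and $\epsilon>0$, then $-(\Gamma+\epsilon)n^{2/3}\le\mathcal E_K\le\log Z_K\le-cn^{2/3}$ whp.

(iii) If $K<K^\star$, then $\log Z_K\le -cn$ whp.

**Example 1 (two regimes).** Let $K^\star=2$ and drop the subscripts. The derivative
$$
\partial_be(z,b)=\mathrm{KL}(f_2,m_b)-\mathrm{KL}(f_1,m_b) \tag{2}
$$
is strictly increasing and changes sign, for almost every $z$. Hence $b\mapsto2^{-d}\int_Fe(z,b(z))\,dz$ is strictly convex and coercive on the affine functions on $F$. Let $b^\circ$ be its minimizer and $E$ its minimum. Minimizing $E/J+J^2|\nu|^2/(4\tau_\alpha)$ over $J$ gives
$$
J^\circ=\Big(\frac{2\tau_\alpha E}{|\nu|^2}\Big)^{1/3},\qquad \Gamma=\frac32\Big(\frac{|\nu|^2E^2}{2\tau_\alpha}\Big)^{1/3}.
$$

The next result gives the exact rate of density estimation. It covers exactly-specified, over-specified and random numbers of experts.

**Theorem 2.** Suppose $\max\mathcal K\ge K^\star$. For some $M<\infty$,
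$$
\Pi\big(M^{-1}n^{-1/6}\le h(\theta)\le Mn^{-1/6}\mid\mathcal D_n\big)\to1\quad\text{in probability}.
$$
For $K\ge K^\star$, the same holds for any variational distribution that attains $\mathcal E_K$ to within $1$, with $M$ replaced by any $M_n\to\infty$.

Hellinger accuracy $\epsilon$ thus requires about $\epsilon^{-6}$ observations, although the truth has finitely many parameters.

## 5. Parameter and expert estimation

The blurred layer also biases the parameters. When $K=K^\star=2$, let $\nu_\theta=(\alpha_1-\alpha_2)/|\nabla(\alpha_1-\alpha_2)|$ be the signed distance to the fitted boundary. Put $\vartheta=(\eta_1,\eta_2,\nu_\theta)$ and $\vartheta^\star=(\eta_1^\star,\eta_2^\star,\nu)$.

**Theorem 3.** Let $\mathcal K=\{K^\star\}$.

(i) For some $M$, $\ \Pi(|\eta-\eta^\star|+\mathcal M(\theta)\le Mn^{-1/3}\mid\mathcal D_n)\to1$ in probability.

(ii) If $K^\star=2$, there is a deterministic vector $\Delta\neq0$ such that, for every $\epsilon>0$,
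$$
\Pi\big(|n^{1/3}(\vartheta-\vartheta^\star)-\Delta|>\epsilon\mid\mathcal D_n\big)\to0\quad\text{in probability}.
$$

In (ii) the bias is of larger order than the posterior spread. The smallest credible ball for $\vartheta$ of any fixed level in $(0,1)$ therefore has coverage tending to zero. The proof shows that the boundary is biased when the true variances differ, and that a variance is biased when they agree.

## 6. Model selection

Say that $K$ *dominates* $K^\star$ if, for some $c>0$,
$$
\mathcal E_K\ge\log Z_{K^\star}+cn^{2/3}\quad\text{whp}.
$$
If such a $K$ belongs to $\mathcal K$, both selection strategies fail:
$$
\mathbb P(\widehat K=K^\star)\to0,\qquad \Pi(\kappa=K^\star\mid\mathcal D_n)\le Ce^{-cn^{2/3}}\quad\text{whp}.
$$

### 6.1 Anchored gates

**Theorem 4.** Under the anchored prior, every $K>K^\star$ dominates $K^\star$.

This holds for all truths satisfying Assumptions 1 and 2, and all hyperparameters. The larger model assigns the anchor to an unused expert, which allows the working gates to be centered at zero. With two regimes, the cost of the correct model exceeds that of the larger one by a factor of at least $2^{1/3}$.

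### 6.2 Exchangeable gates

Removing the anchor does not restore consistency.

**Theorem 5.** Under the exchangeable prior, the following hold.

(i) Let $K^\star=2$. If $\sigma_1^\star\ne\sigma_2^\star$, every $K\ge3$ dominates $K^\star$. If $\sigma_1^\star=\sigma_2^\star$, the same is true for all sufficiently large $\tau_\beta$.

(ii) If $\bigcap_jC_j$ is empty or has dimension at most $d-3$, then $Z_{K^\star}/Z_{K^\star+1}=O_P(1)$. In particular, if $K^\star+1\in\mathcal K$, then $\Pi(\kappa=K^\star\mid\mathcal D_n)$ does not tend to $1$ in probability.

(iii) Let $d\ge2$ and $K^\star\ge3$. For any experts with distinct variances, there is a partition for which $2K^\star-2$ dominates $K^\star$.

The three parts have different mechanisms. In (i), a third expert works only inside the boundary layer and repairs part of the blur. In (ii), an extra expert drawn from the prior affects only $O_P(1)$ observations, so the data cannot reject it. In (iii), splitting a cell among copies of its expert makes the other boundaries cheaper to sharpen.

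**Corollary 1.** Let $K^\star=2$ or $K^\star\ge4$, and $K^\star+1\in\mathcal K$. Under either prior, the posterior of $\kappa$ is inconsistent at Lebesgue-almost every $(\alpha^\star,\eta^\star)$ satisfying Assumption 1.

Indeed, generic variances are distinct, and four generic affine functions agree on a set that is empty or has codimension three.

**Example 2.** The first experiment of Bariletto et al. (2026) has $d=2$, boundary $x_1=x_2$, variances $1$ and $2$, and $\mathcal K=\{1,2,3,4\}$. Its priors and variational family are those of Section 3. By Theorems 4 and 5(i), the probability that the ELBO selects two experts tends to zero, whether or not a gate is anchored. In their second experiment, $\bigcap_jC_j=\{x\in\mathbb X:x_1=x_2=x_3=x_4\}$. The posterior of $\kappa$ is therefore inconsistent there as well.

These are asymptotic statements about the globally optimized ELBO. The margin in Theorem 5(i) may be very small, so there is no conflict with the reported simulations of the first experiment, which have $n\le100$.

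## 7. Extension to a tempered and load-balanced prior

We make two changes to the prior. First, write $\alpha_k=\lambda\omega_k$, where the $\omega_k$ are iid $\mathcal N(0,\tau_\alpha I)$ and the inverse temperature $\lambda$ is an independent standard half-Cauchy variable. Second, let $\bar w_k=\mathbb E\,w_k(X)$ be the load of expert $k$. Multiply the prior by
$$
\exp\Big\{-\sum_{k=1}^K\big(\log (K\bar w_k)\big)^2\Big\}
$$
and renormalize for each $K$. The expert priors are unchanged.

Denote the new prior and evidence by $\widetilde\Pi_K$ and $\widetilde Z_K$. Let $\widetilde{\mathcal E}_K$ be the ELBO optimized over Gaussian laws for $(\log\lambda,\omega,\eta)$ with unrestricted covariance. Let $m^\star$ be the codimension of $\mathcal V$ in $\mathbb R^{K^\star(d+1)}$, and put
$$
\Lambda=1+m^\star+K^\star(d+2)/2 .
$$

**Theorem 6.** Both $\log\widetilde Z_{K^\star}$ and $\widetilde{\mathcal E}_{K^\star}$ equal $-\Lambda\log n+O_P(\log\log n)$. For each $K\neq K^\star$ there is $c>0$ such that $\log\widetilde Z_K\le-(\Lambda+c)\log n$ whp.

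If $K^\star\in\mathcal K$, the ELBO therefore selects $K^\star$ whp. Moreover, for some $M$,
$$
\widetilde\Pi\Big(\kappa=K^\star,\ \ h(\theta)+|\eta-\eta^\star|\le M\sqrt{\tfrac{\log n}{n}},\ \ \mathcal M(\theta)\le M\tfrac{\log n}{n}\ \Big|\ \mathcal D_n\Big)\to1\quad\text{in probability}.
$$

Perturbing a true expert by $n^{-1/2}$, or a true gate by $n^{-1}$, changes the distribution by $O(1/n)$ in squared Hellinger distance. By Le Cam's two-point bound, these rates are minimax up to logarithms. The routing rate is, up to its logarithm, the one known from threshold estimation (Chan, 1993).

## 8. Discussion

### 8.1 Implications of our work

Under hard routing, the tail of the gate prior determines the statistical behavior of the model, and a larger fixed Gaussian variance changes only the constants in the rates. Anchoring a gate leaves the set of densities unchanged, yet it alters the evidence at leading order. A learnable temperature and load balancing are usually introduced to help training. Theorem 6 gives them a statistical role: the first makes sharp boundaries affordable, and the second makes unused experts costly.

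### 8.2 Future directions

We have not identified the evidence constant for $K>K^\star$, nor whether the selected size stays bounded when $\mathcal K=\mathbb N$. For exchangeable gates, Theorem 5 is not a complete classification. It does not decide the ELBO for general partitions with $K^\star\geq3$, or the posterior for general partitions with three cells meeting in codimension two. The ELBO statement in Theorem 6 uses correlated Gaussians, and its fully factorized version is open. Nonlinear experts and curved boundaries are also not covered.

# Appendices

## A. Proofs

Throughout, $T=n^{1/3}$ and $\Sigma$ is the union of the facets. On a given facet, $\mathbf n=\nabla\nu_{jk}$ is the unit normal. We use the identifiability of finite Gaussian mixtures (Teicher, 1963) without further mention.

### A.1 Geometry of the boundary layer

A neighborhood of a relative interior point of $F_{jk}$ is covered by $C_j\cup C_k$. Each cell is the closure of its interior, so no other cell contains that point. Almost every segment in $\mathbb X$ changes cells only at such points. It follows that any point lying in two cells belongs to $\Sigma$.

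Let $A\in\mathcal V$ have $J_{\min}(A)\geq0$. Along such a segment, the function equal to $A_j$ on $C_j$ is continuous and has nondecreasing slope. Hence $A_j\ge A_k$ on $C_j$. Applying this to $A-cJ_{\min}(A)\alpha^\star$ gives, for $k\ne j$,
$$
A_j-A_k\ \ge\ cJ_{\min}(A)(\alpha_j^\star-\alpha_k^\star)\ \ge\ c'J_{\min}(A)\operatorname{dist}(\cdot,\Sigma)\qquad\text{on }C_j. \tag{3}
$$
The last step is Hoffman's (1952) bound: a nonnegative convex piecewise affine function on a polytope is at least a constant times the distance to its zero set. We take the distance to the empty set to be $1$.

Suppose next that $|\chi_T(x)|\le Ce^{-cT\operatorname{dist}(x,\Sigma)}$. Suppose also that $\chi_T(z+s\mathbf n/T)\to\chi(z,s)$ for $s\neq0$ and $z$ in the relative interior of a facet. Then
$$
T\,\mathbb E\chi_T(X)\to2^{-d}\sum_F\int_F\int_{\mathbb R}\chi(z,s)\,ds\,dz. \tag{4}
$$
To see this, partition $\mathbb X$ by the nearest facet $F$ and write $x=z+s\mathbf n/T$, with $z$ in the hyperplane of $F$. The integrand is at most $Ce^{-c\max\{|s|,\,T\operatorname{dist}(z,F)\}}$, so dominated convergence applies. If $\chi_T\ge0$ and no bound is assumed, Fatou's lemma gives (4) as a lower bound on the limit inferior.

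### A.2 Bounds on the evidence

For $0<\gamma\le1/2$, define
$$
D_\gamma(\theta)=\frac1\gamma\Big(1-\mathbb E\big(f_\theta/f^\star\big)^\gamma\Big),\qquad \mathcal F_{\gamma,T}(\theta)=TD_\gamma(\theta)+\frac{|\alpha|^2}{2\tau_\alpha T^2}.
$$
Then $D_\gamma\ge D_{1/2}=h^2$. For $r\ge1$, let
$$
\mathcal S_n=\{\theta:|\alpha|,|\beta|\le n^r,\ n^{-1}\le\sigma_k^2\le e^n\text{ for all }k\}.
$$
We often use the identity $\mathbb E\int_BR_n\,d\Pi=\Pi(B)$, together with Markov's inequality, to discard sets of small prior mass.

**Lemma 1.** There is $C_0=C_0(K,d,\gamma,r)$ such that, for any prior $\Pi$ on $\Theta_K$ and deterministic Borel sets $B_n\subseteq\mathcal S_n$, whp
$$
\int_{B_n}R_n\,d\Pi\le n^{C_0}\sup_{\theta\in B_n}e^{-nD_\gamma(\theta)}\,\Pi\{\theta':|\theta'-\theta|\le1/n\}.
$$

*Proof.* We use the predictive-density argument of Walker (2004). On $\mathcal S_n$, the joint density is $C\sqrt n$-Lipschitz in $\theta$ for the $L^1$ norm. Split $B_n$ into at most $n^C$ pieces $V$ of diameter at most $n^{-1-1/\gamma}$, and choose $\theta_V\in V$. For large $n$, each piece has $L^1$-diameter at most $n^{-1/\gamma}$.

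Let $I_i=\int_VR_i\,d\Pi$. Then $I_i/I_{i-1}=(\bar f/f^\star)(Y_i\mid X_i)$, where $\bar f$ is a mixture of densities in $V$ determined by $\mathcal D_{i-1}$. Subadditivity of $t^\gamma$ and Jensen's inequality give
$$
\mathbb E[(I_i/I_{i-1})^\gamma\mid\mathcal D_{i-1}]\le1-\gamma D_\gamma(\theta_V)+1/n .
$$
Hence $\mathbb EI_n^\gamma\le e\,\Pi(V)^\gamma e^{-n\gamma D_\gamma(\theta_V)}$. Sum over $V$, using subadditivity again, and apply Markov's inequality. ∎

Take $r=1$ and either prior of Section 3. Then $\Pi_K(\mathcal S_n^c)\le e^{-cn}$, and the ball in Lemma 1 has mass at most $Ce^{-|\alpha|^2/2\tau_\alpha}$. So for fixed $\gamma$ and deterministic $B_n\subseteq\Theta_K$, whp
$$
\int_{B_n}R_n\,d\Pi_K\le n^{C}\exp\Big(-T^2\inf_{B_n}\mathcal F_{\gamma,T}\Big)+e^{-cn}. \tag{5}
$$

**Lemma 2.** Let $\theta_n$ be deterministic points in the support of either prior of Section 3. Suppose $|\alpha|+|\beta|=O(T)$, the log-variances are bounded, and $f_{\theta_n}\ge cf^\star$. Then
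$$
\mathcal E_K\ge-n\mathrm{KL}(\theta_n)-\frac{|\alpha|^2}{2\tau_\alpha}-\frac{|\beta|^2}{2\tau_\beta}-O_P(\sqrt n).
$$

*Proof.* Take $q=\mathcal N(\theta_n,n^{-4}I)$ on the free coordinates. Then $\mathrm{KL}(q,\Pi_K)=|\alpha|^2/2\tau_\alpha+|\beta|^2/2\tau_\beta+O(\log n)$. The bound
$$
|\nabla_\theta\log f_\theta|\le C(1+\max_k\sigma_k^{-2})(1+y^2+|\beta|^2)
$$
gives $\mathbb E_q\log R_n=\log R_n(\theta_n)+o_P(1)$. Finally,
$$
|\log(f_{\theta_n}/f^\star)|\le C(1+y^2), \tag{6}
$$
so $\log R_n(\theta_n)=-n\mathrm{KL}(\theta_n)+O_P(\sqrt n)$ by Chebyshev's inequality. ∎

### A.3 Parameters close to the truth

**Lemma 3.** For all $\theta$, $\ h^2(\theta)\ge c/(1+|\alpha|+|\beta|)$.

*Proof.* Choose a relative interior point $z_0$ of a facet $F_{jk}$ at which $f_j\ne f_k$. Choose a bounded Lipschitz function $\psi$ with $\int\psi\,(f_j-f_k)(y\mid z_0)\,dy>0$. Let $u_\theta(x)$ and $u^\star(x)$ be the conditional means of $\psi(Y)$ under $f_\theta$ and $f^\star$.

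For $z\in F_{jk}$ near $z_0$ and small $s>0$, we have $u^\star(z+s\mathbf n)-u^\star(z-s\mathbf n)\ge c_0>0$. On the other hand, $u_\theta$ is $C(|\alpha|+|\beta|)$-Lipschitz, whatever the variances. So if $s\le c/(1+|\alpha|+|\beta|)$, then $|u_\theta-u^\star|\ge c_0/4$ at one of the points $z\pm s\mathbf n$. Since $|u_\theta(x)-u^\star(x)|\le Ch_x$, integration over $z$ and $s$ proves the claim. ∎

**Lemma 4.** Let $\theta_m\in\Theta_K$ and $h(\theta_m)\to0$. Along a subsequence, the sets $G_j=\{k:\eta_{m,k}\to\eta_j^\star\}$ satisfy $\sum_{k\in G_j}w_{m,k}\to\mathbf 1_{C_j}$ almost everywhere. In particular, $K\ge K^\star$.

*Proof.* Pass to a subsequence along which $h_x(\theta_m)\to0$ for almost every $x$, and each expert does one of three things:

- it converges;
- its log-variance tends to $\pm\infty$;
- its variance has a positive finite limit, while $|\beta|\to\infty$ and $\beta/|\beta|$ converges.

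In the last two cases, for almost every $x$,
$$
w_{m,k}(x)\le\int\min(\varphi_{\eta_{m,k}},f^\star)\,dy+\int|f_{\theta_m}-f^\star|\,dy\to0 .
$$
So for almost every $x\in C_j$, any limit point of the weights represents $f_j(\cdot\mid x)$ as a mixture of the limiting experts. It can charge only experts whose conditional density at $x$ equals $f_j(\cdot\mid x)$. For almost every $x$, these are the members of $G_j$. ∎

**Lemma 5.** There are $\delta,C>0$ with the following property. Let $\theta\in\Theta_K$ satisfy $h(\theta)\le\delta$, and suppose every $\eta_k$ is within $\delta$ of some $\eta^\star_{j(k)}$. Then for each facet $F_{jl}$ there are $k,k'$, with $j(k)=j$ and $j(k')=l$, such that $u=\alpha_k-\alpha_{k'}$ is nonzero and
$$
|u-J\nu_{jl}|\le C|u|\,h^2(\theta)\quad\text{for some }J\ge0. \tag{7}
$$
If moreover $K=K^\star$ and $j(k)=k$, then
$$
\operatorname{dist}(\alpha,\mathcal V)\le C|\alpha|h^2,\qquad \mathcal M(\theta)\le Ch^2,\qquad|\eta-\eta^\star|\le Ch. \tag{8}
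$$

*Proof.* Choose a closed cylinder $U=\{z+s\mathbf n:z\in U_0,\ |s|\le s_0\}\subset C_j\cup C_l$, where $U_0$ is a ball in $F_{jl}$, such that the true experts have pairwise distinct conditional densities throughout $U$. Call $x\in U$ *misrouted* if $j(k(x))\ne j^\star(x)$.

For small $\delta$, misrouted points have $h_x\ge c$. Otherwise compactness would produce a Gaussian density written as a finite mixture that gives weight at least $1/K$ to a different Gaussian. The misrouted set therefore has volume at most $Ch^2$.

Consequently there is $0<s\le Ch^2$ such that, for at least half of the points $z\in U_0$, neither of $z\pm s\mathbf n$ is misrouted. On a subset of relative measure at least $1/(2K^2)$, the two winning indices form a fixed pair $k,k'$. Then $u\neq0$, and $u(z+s\mathbf n)\ge0\ge u(z-s\mathbf n)$ on that subset. Hence $J:=\partial_{\mathbf n}u\ge0$ and $|u(z)|\le|u|s$ there.

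An affine function that is bounded by $t$ on a fraction $\rho$ of a fixed convex body has norm at most $Ct/\rho$. Apply this on $U_0$. Since $u-J\nu_{jl}$ is constant along $\mathbf n$ and equals $u$ on $U_0$, we obtain (7).

The first bound in (8) follows because $\mathcal V$ is the kernel of the linear map $\alpha\mapsto((\alpha_j-\alpha_l)|_{F_{jl}})_{F_{jl}}$.

For the second, suppose $k(x)=j$ but $x\notin C_j$. Then $\nu_{jl}(x)<0\le(\alpha_j-\alpha_l)(x)$ for some facet $F_{jl}$. For small $\delta$, (7) gives $J\ge c|u|$, and so $|\nu_{jl}(x)|\le Ch^2$.

For the third, take a closed ball in $C_j$ on which the true conditional densities are distinct. There the functions $f_l,\partial_\mu f_l,\partial_{\sigma^2}f_l$, for $l\le K^\star$, are linearly independent in $y$, uniformly in $x$. Let $d_l=|\beta_l(x)-\beta_l^\star(x)|+|\sigma_l^2-\sigma_l^{\star2}|$. For small $\delta$, Taylor's formula gives
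$$
h_x\ge c\Big(1-w_j+\sum_lw_ld_l\Big)\ge c\,d_j .
$$
Integrate over the ball. ∎

**Lemma 6.** Let $\theta_m\in\Theta_{K^\star}$, $T_m\to\infty$ and $\gamma_m\to0$, with $\mathcal F_{\gamma_m,T_m}(\theta_m)$ bounded. Write $\alpha_m=T_mA_m+a_m$, where $A_m\in\mathcal V$ and $a_m\perp\mathcal V$. Along a subsequence, $\eta_m\to\eta^\star$, $a_m\to a$, $A_m\to A\in\mathcal V_+$, and
$$
\liminf_m\mathcal F_{\gamma_m,T_m}(\theta_m)\ge\mathcal F(A,a).
$$

*Proof.* We have $h^2(\theta_m)=O(1/T_m)$ and $|\alpha_m|=O(T_m)$. Lemma 4 and our labeling convention give $\eta_m\to\eta^\star$. By (8), $a_m$ is bounded. Pass to limits $a$ and $A$. By (7), $J_{\min}(A)\ge0$.

Suppose $J_{jl}(A)=0$, and let $z$ be a relative interior point of $F_{jl}$. By (3), $A_j=A_l=\max_kA_k$ near $z$. So every $A_k$ is either identical to $A_j$ or strictly smaller at $z$. For each $s>0$, the fitted weights at $z\pm s\mathbf n/T_m$ then differ by $o(1)$, and so do the fitted conditional densities. The true conditional densities at these two points tend to $f_j(\cdot\mid z)$ and $f_l(\cdot\mid z)$. Hence the limit inferior of the sum of $h_x^2$ over the two points is bounded below independently of $s$, by a quantity that is positive for almost every $z$. Fatou's lemma gives $T_mh^2(\theta_m)\to\infty$, a contradiction. Thus $A\in\mathcal V_+$.

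By (3), the fitted density at $z+s\mathbf n/T_m$ now converges to $m_t$, where $t=J_{jl}(A)s+a_j(z)-a_l(z)$. With $\rho=f_\theta/f^\star$, we can write
$$
D_\gamma=\mathbb E\big[(1-\rho^\gamma)/\gamma+\rho-1\big].
$$
The integrand is nonnegative and tends to $\rho-1-\log\rho$ as $\gamma\to0$, locally uniformly in $\rho>0$. Fatou's lemma in $y$, the Fatou form of (4), and the substitution of $t$ for $s$ complete the proof. ∎

### A.4 Proof of Theorem 1

**Lower bounds.** Fix $(A,a)$. Subtracting the mean $\bar A$ from every $A_j$ does not increase $\mathcal F$, so assume $\bar A=0$. Let $\theta_n$ have gates $TA_j+a_j$ and experts $\eta_j^\star$. If $K>K^\star$, append *idle* experts with constant gate $-\sqrt T$ and $\eta=0$.

Averaging (3) over $k$ gives $A_j\ge c\operatorname{dist}(\cdot,\Sigma)$ on $C_j$. Hence, on $C_j$,
$$
0\le\mathrm{KL}_x(\theta_n)\le-\log w_j(x)\le\sum_{k\neq j}e^{\alpha_k(x)-\alpha_j(x)}\le Ce^{-cT\operatorname{dist}(x,\Sigma)}. \tag{9}
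$$
In particular $f_{\theta_n}\ge cf^\star$. In the layer the fitted density converges to $m_t$, as in Lemma 6, and (6) gives convergence of $\mathrm{KL}_x$. By (4) and Lemma 2,
$$
T^{-2}\mathcal E_K\ge-\mathcal F(A,a)-o_P(1).
$$
Now optimize over $(A,a)$.

**Upper bounds.** Let $\Gamma'<\Gamma$. There are $\gamma$ and $T_0$ such that $\mathcal F_{\gamma,T}\ge\Gamma'$ on $\Theta_{K^\star}$ for all $T\ge T_0$. Otherwise we could form a sequence contradicting Lemma 6. Together with (5), this proves (i).

For (ii), Lemma 3 gives $\mathcal F_{1/2,T}\ge c$ on $\{|\beta|\le T\}$, and the complement has prior mass at most $e^{-cT^2}$. For (iii), Lemma 4 gives $\inf_{\Theta_K}h>0$. In both cases (5) concludes the proof. ∎

By (5), part (i) and a diagonal argument, there are deterministic sequences $\gamma_n,\epsilon_n\to0$ such that
$$
W_n=\{\theta\in\Theta_{K^\star}:\mathcal F_{\gamma_n,T}(\theta)\le\Gamma+\epsilon_n\}
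$$
satisfies $\Pi_{K^\star}(W_n\mid\mathcal D_n)\to1$ in probability. Applying Lemma 6 to arbitrary sequences in $W_n$ shows that, uniformly on $W_n$ for large $n$,
$$
\eta=\eta^\star+o(1),\qquad\alpha=TA+a,\quad A\in\mathcal V,\quad J_{\min}(A)\ge c,\quad|A|+|a|\le C. \tag{10}
$$

### A.5 Proof of Theorem 2

By Theorem 1, the total evidence is at least $e^{-(\Gamma+1)T^2}$ whp. On $\{h^2>M^2/T\}$ we have $\mathcal F_{1/2,T}\ge M^2$, so (5) applies. By Lemma 3, the set $\{h^2<1/(M^2T)\}$ lies in $\{|\alpha|+|\beta|\ge cM^2T-1\}$, which has prior mass at most $e^{-c'M^4T^2}$. So for every large fixed $M$, the union $B$ of the two sets has posterior mass at most $e^{-M^2T^2/2}$ whp.

For the variational statement take $\mathcal K=\{K\}$. Whp,
$$
\mathrm{KL}\big(q,\Pi_K(\cdot\mid\mathcal D_n)\big)\le\log Z_K-\mathcal E_K+1\le(\Gamma+1)T^2 .
$$
The inequality $q(B)\log(1/P(B))\le\mathrm{KL}(q,P)+\log2$ then gives $q(B)\le2(\Gamma+2)/M^2$ whp. Let $M\to\infty$. ∎

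### A.6 Proof of Theorem 3

Let $s_j=\nabla_\eta\log\varphi_\eta$, evaluated at $\eta_j^\star$. Let $\mathcal I$ be the block-diagonal matrix with the positive definite blocks $\mathbb E[\mathbf 1_{C_j}(X)s_js_j^\top]$.

**Step 1: the population score is small.** On $\{|\eta-\eta^\star|\le2\}$, uniformly in $\alpha$, the first derivatives of $\log f_\theta$ in $\theta$ are bounded by $C(1+y^2)$, and the second derivatives by $C(1+y^4)$.

Let $V$ be the log posterior density. Let $\chi(\eta)$ be a smooth function supported in this ball and equal to $1$ when $|\eta-\eta^\star|\le1$. For a partial derivative $\partial$ in $\eta$, integration by parts under the posterior gives
$$
\mathbb E[\chi^2(\partial V)^2\mid\mathcal D_n]=-\mathbb E[\chi^2\partial^2V+2\chi\,\partial\chi\,\partial V\mid\mathcal D_n].
$$
By Cauchy–Schwarz, the left side is $O_P(n)$. The gradient of the log prior is bounded on the ball, so $\mathbb E[\chi^2|\nabla_\eta\log R_n|^2\mid\mathcal D_n]=O_P(n)$.

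Bernstein's inequality on a $1/n$-net, with the derivative bounds above, gives
$$
\sup_{|\alpha|\le n,\ |\eta-\eta^\star|\le2}\big|n^{-1}\nabla_\eta\log R_n+\nabla_\eta\mathrm{KL}\big|=O_P\big(\sqrt{\log n/n}\big).
$$
The posterior is invariant under relabeling. It therefore concentrates on $W_n'=W_n\cap\{|\nabla_\eta\mathrm{KL}|\le n^{-2/5}\}$.

**Step 2: expansion.** Take any $\theta_n\in W_n'$ and a subsequence as in Lemma 6. Since $w_j\to\mathbf 1_{C_j}$ almost everywhere, dominated convergence for the Hessian gives
$$
o(1/T)=\nabla_\eta\mathrm{KL}(\alpha_n,\eta^\star)+(\mathcal I+o(1))(\eta_n-\eta^\star).
$$
At $\theta=(\alpha_n,\eta^\star)$, let $r_j=w_jf_j/f_\theta$. Since $\int f_\theta r_js_j\,dy=0$,
$$
-\nabla_{\eta_j}\mathrm{KL}_x=\int f^\star r_js_j\,dy=\int(f^\star-f_\theta)r_js_j\,dy .
$$
This has norm at most $C(1-w_{j^\star(x)})\le Ce^{-cT\operatorname{dist}(x,\Sigma)}$. By (4), $-T\nabla_\eta\mathrm{KL}(\alpha_n,\eta^\star)$ has a finite limit $v$, and so $T(\eta_n-\eta^\star)\to\mathcal I^{-1}v$.

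The sequence was arbitrary, so $T|\eta-\eta^\star|$ is uniformly bounded on $W_n'$ for large $n$. Together with (8), this proves (i).

**Step 3: two regimes.** Any limit $(A,a)$ minimizes $\mathcal F$. So $J(A)=J^\circ$ and $a_1-a_2=b^\circ$ on $F$, and $v$ does not depend on the subsequence. Extending $b^\circ$ to be constant along $\mathbf n$, we also have $T(\nu_{\theta_n}-\nu)\to b^\circ/J^\circ$. This proves the convergence in (ii), with $\Delta=(\mathcal I^{-1}v,\ b^\circ/J^\circ)$.

If the variances differ, Lemma 7 below and (2) show that $\partial_be(z,0)$ has the same strict sign for all $z$. Hence $b^\circ\neq0$.

If the variances agree, reflection symmetry gives $\partial_be(z,0)=0$, so $b^\circ=0$. Let $L=\log(f_1/f_2)$. In the layer, $r_1\to p_{t+L}$. Integrating over $t$, and using $\int f_js_j\,dy=0$, gives
$$
v_1=\frac{2^{-d}}{J^\circ}\int_F\!\int\psi s_1\,dy\,dz,\qquad v_2=-\frac{2^{-d}}{J^\circ}\int_F\!\int\psi s_2\,dy\,dz,
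$$
where $\psi=f_2\log(1+e^L)-f_1\log(1+e^{-L})$.

The function $\log(1+\rho)-\rho\log(1+1/\rho)$ vanishes at $\rho=1$. Its derivative $2/(1+\rho)-\log(1+1/\rho)$ is positive for $\rho\ge1$. By antisymmetry in $(f_1,f_2)$, it follows that $\psi$ has the sign of $L$. The log-variance coordinate of $s_1-s_2$ is $-L$. So that coordinate of $v_1+v_2$ is strictly negative, and $v\ne0$. ∎

### A.7 An asymmetry of Gaussian pairs

**Lemma 7.** Let $f_i$ be the density of $P_i=\mathcal N(\mu_i,\sigma_i^2)$, with $\sigma_1>\sigma_2$, and let $\bar f=(f_1+f_2)/2$. For all means, $\mathrm{KL}(f_1,\bar f)<\mathrm{KL}(f_2,\bar f)$.

*Proof.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Step 1: a three-point inequality.** We claim that if $\bar\Phi(u)+\bar\Phi(v)+\bar\Phi(\zeta)=1$, then
$$
S:=uv\,\phi(\zeta)+v\zeta\,\phi(u)+\zeta u\,\phi(v)<\min\{\phi(u),\phi(v),\phi(\zeta)\}. \tag{11}
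$$
By symmetry, assume $u\le v\le\zeta$. Since $u+v>0$, we have $|u|\le v\le\zeta$, and the minimum is $\phi(\zeta)$.

Put $P=\bar\Phi(\zeta)=\int_{-u}^v\phi$ and $R=P/\phi(\zeta)$. Since $\phi\ge\phi(\zeta)$ on $[-u,v]$, we have $u+v\le R$, and so $uv\le R^2/4$. Direct integration gives
$$
Q:=\int_{-u}^v(x+u)(v-x)\phi(x)\,dx=v\phi(u)+u\phi(v)-(1-uv)P,
$$
and clearly $Q\le PR^2/4$.

We also have $R=\int_0^\infty e^{-\zeta x-x^2/2}dx$ and $1-\zeta R=\int_0^\infty xe^{-\zeta x-x^2/2}dx$. A function from $[0,\infty)$ to $[0,1]$ with integral $R$ has first moment at least $R^2/2$. So $1-\zeta R\ge R^2/2$, and
$$
1-\frac{S}{\phi(\zeta)}=(1-uv)(1-\zeta R)-\frac{\zeta Q}{\phi(\zeta)}\ \ge\ 1-\zeta R-\frac{R^2}4\ >\ 0 .
$$

**Step 2: likelihood-ratio intervals.** Translate $y$ so that $\mu_1/\sigma_1^2=\mu_2/\sigma_2^2=:k$. The sublevel sets of $f_1/f_2$ are then the intervals $I_\rho=[-\rho,\rho]$.

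Let $\Phi(\xi(\rho,\sigma))$ be the mass of $I_\rho$ under $\mathcal N(k\sigma^2,\sigma^2)$. Put $u=\rho/\sigma-k\sigma$, $v=\rho/\sigma+k\sigma$ and $\zeta=-\xi$. These satisfy the constraint of Step 1, and
$$
\partial_\rho\xi=\frac{\phi(u)+\phi(v)}{\sigma\phi(\xi)},\qquad \sigma\partial_\sigma u=-v,\qquad\sigma\partial_\sigma v=-u .
$$
Hence, by (11),
$$
\sigma\partial_\sigma\log\partial_\rho\xi=uv-1-\xi\,\frac{v\phi(u)+u\phi(v)}{\phi(\xi)}=\frac S{\phi(\zeta)}-1<0 .
$$
It follows that $\Phi^{-1}(P_1(I_\rho))+\Phi^{-1}(P_2(I_\rho^c))=\xi(\rho,\sigma_1)-\xi(\rho,\sigma_2)$ decreases in $\rho$.

**Step 3: testing risks.** Define
$$
B(r)=\int\min(f_1,rf_2)=\min_I\{P_1(I)+rP_2(I^c)\},\qquad \widetilde B(r)=\int\min(rf_1,f_2).
$$
We show that $B(r)\le\widetilde B(r)$ for $r>1$. If the set $\{rf_1\le f_2\}$ is null, as it is for large $r$, then $B(r)<1=\widetilde B(r)$.

Otherwise that set is some $I_\rho$, and $\widetilde B(r)=r\pi_1+\pi_2$, where $\pi_1=P_1(I_\rho)$ and $\pi_2=P_2(I_\rho^c)$. If $\pi_2\le\pi_1$, then $B(r)\le\pi_1+r\pi_2\le\widetilde B(r)$. If $\pi_2>\pi_1$, choose $\rho'>\rho$ with $P_2(I_{\rho'}^c)=\pi_1$. Step 2 gives $P_1(I_{\rho'})\le\pi_2$, so again $B(r)\le\widetilde B(r)$.

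Finally, $\log(1+x)=\int_0^\infty\min(x,r)(1+r)^{-2}dr$ and $B(1/r)=\widetilde B(r)/r$. Therefore
$$
\mathrm{KL}(f_1,\bar f)-\mathrm{KL}(f_2,\bar f)=\int_0^\infty\frac{B(r)-\widetilde B(r)}{(1+r)^2}\,dr=\int_1^\infty\frac{(B(r)-\widetilde B(r))(1-1/r)}{(1+r)^2}\,dr<0 .\qquad∎
$$

### A.8 Proof of Theorem 4

Let $K>K^\star$. In the lower-bound construction of Section A.4, add $\sqrt T$ to every gate. The density is unchanged, the idle gates become zero, and $|\alpha|^2$ changes by $o(T^2)$. So under the anchored prior, $T^{-2}\mathcal E_K\ge-\Gamma-o_P(1)$.

Now let $K=K^\star$. Any limit $A$ in Lemma 6 that arises from anchored parameters has $A_j=0$ for some $j$. Averaging (3) over $k$ gives $|\bar A|=|A_j-\bar A|\ge cJ_{\min}(A)$. Also $|A|^2=\sum_k|A_k-\bar A|^2+K^\star|\bar A|^2$. Combining these facts with (1),
$$
\mathcal F(A,a)\ge\max\Big\{\frac{c_1}{J_{\min}(A)},\ \Gamma+c_2J_{\min}(A)^2\Big\}\ge\Gamma+c_3,
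$$
where $c_3>0$ does not depend on $(A,a)$. The upper-bound argument of Section A.4 now gives $\log Z_{K^\star}\le-(\Gamma+c_3/2)T^2$ whp. ∎

### A.9 Proof of Theorem 5

**Part (i).** Write $J=J^\circ$ and $b=b^\circ$. Give the two true experts the gates $\pm(TJ\nu+b)/2$. Add a third expert with mean $y_0+uTJ\nu(x)$, variance $\varsigma^2$ and gate $\log\varepsilon+\ell(x)$, where $\ell$ is affine. None of $y_0,u,\varsigma,\varepsilon,\ell$ depends on $n$. Any further experts are idle. The bound (9) still holds.

At $x=z+t\mathbf n/(TJ)$, the true density tends to $f_t^\star$, which equals $f_1$ for $t>0$ and $f_2$ for $t<0$. The fitted density tends to $(M+\varepsilon e^\ell g_t)/(N+\varepsilon e^\ell)$, where
$$
M=e^{(t+b)/2}f_1+e^{-(t+b)/2}f_2,\qquad N=2\cosh\tfrac{t+b}2,\qquad g_t=\mathcal N(\cdot\mid y_0+ut,\varsigma^2).
$$
By (4) and Lemma 2,
$$
T^{-2}\mathcal E_K\ge-\Gamma+\frac{2^{-d}}J\,G(\varepsilon)-\frac{u^2J^2|\nu|^2}{2\tau_\beta}-o_P(1), \tag{12}
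$$
where the gain is
$$
G(\varepsilon)=\int_F\int_{\mathbb R}\Big[\int f_t^\star\log\Big(1+\frac{\varepsilon e^\ell g_t}M\Big)dy-\log\Big(1+\frac{\varepsilon e^\ell}N\Big)\Big]dt\,dz .
$$
We have $f_t^\star/M\le e^{(|b|-|t|)/2}$ and $\int dt/N=\pi$. Dominated convergence therefore gives
$$
\lim_{\varepsilon\to0}\frac{G(\varepsilon)}\varepsilon=\int_Fe^{\ell(z)}H(z)\,dz,\qquad H(z)=\iint\frac{f_t^\star g_t}M\,dy\,dt-\pi,
$$
and shows that $H$ is continuous on $F$.

It is enough to make $H(z_0)>0$ at one vertex $z_0$ of $F$. Indeed, take $\ell$ to be a large multiple of a linear function whose maximum over $F$ is attained only at $z_0$. The limit above is then positive, so $G(\varepsilon)>0$ for small $\varepsilon$.

*Unequal variances.* By Lemma 7 and (2), $b\not\equiv0$. Since $b$ is affine, $b_0=b(z_0)\ne0$ at some vertex $z_0$. Take $u=0$, and let $L(y)=\log(f_1/f_2)(y\mid z_0)$. Then $H(z_0)=\int\Upsilon(L(y))\,g_0(y)\,dy$, where
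$$
\Upsilon(L)=\int_{b_0}^\infty\frac{ds}{e^{s/2}+e^{-s/2-L}}+\int_{-\infty}^{b_0}\frac{ds}{e^{s/2+L}+e^{-s/2}}-\pi .
$$
This function is bounded and smooth, with
$$
\Upsilon(0)=0,\qquad\Upsilon'(0)=-\int_{-b_0}^{b_0}\frac{e^{-s/2}}{4\cosh^2(s/2)}\,ds\neq0 .
$$
The continuous function $L$ takes both signs, so $\Upsilon(L(y_0))>0$ for some $y_0$. For small $\varsigma$ we get $H(z_0)>0$. Since $u=0$, inequality (12) and Theorem 1(i) prove domination.

*Equal variances.* Here $b\equiv0$. Choose a vertex $z_0$ at which $\beta_1^\star-\beta_2^\star$ is nonzero, and give $u$ the sign of this difference. Take $y_0=0$ and $\varsigma=1$. As $|u|\to\infty$, we have $\int f_t^\star g_t/M\,dy\to e^{-|t|/2}$ for $t\neq0$. Hence $H(z_0)\to4-\pi>0$. Fix $u,\ell,\varepsilon$ with $G(\varepsilon)>0$. None of $\Gamma,J,G$ depends on $\tau_\beta$, so (12) gives domination when $\tau_\beta$ is large.

**Part (ii).** Adding an expert with gate $\alpha_0$ multiplies the conditional density by at least
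$$
1-w_0\ge\exp\big(-e^{\alpha_0-\max_j\alpha_j}\big).
$$
Thus
$$
\frac{Z_{K^\star+1}}{Z_{K^\star}}\ge\mathbb E\Big[\exp\Big(-\sum_ie^{\alpha_0(X_i)-\max_j\alpha_j(X_i)}\Big)\ \Big|\ \mathcal D_n\Big],
$$
where $\alpha$ follows the $K^\star$-expert posterior and $\alpha_0$ is an independent draw from the prior.

The likelihood depends on the gates only through $\alpha-\bar\alpha$, which is independent of the mean $\bar\alpha$ under the prior. So $\bar\alpha$ keeps its prior law, and the event $\{|\alpha_0-\bar\alpha|\le1\}$ has a fixed probability $c_0>0$.

Let $C_\cap=\bigcap_jC_j$, which is the zero set of $\max_j\alpha_j^\star-\bar\alpha^\star$ in $\mathbb X$. On $W_n$, (10), (3) and Hoffman's bound give
$$
\max_j\alpha_j-\bar\alpha\ge cT\operatorname{dist}(\cdot,C_\cap)-C.
$$
Hence, whp,
$$
\frac{Z_{K^\star+1}}{Z_{K^\star}}\ge\frac{c_0}2\exp\Big(-C\sum_ie^{-cT\operatorname{dist}(X_i,C_\cap)}\Big).
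$$
By the hypothesis on $C_\cap$, the sum has expectation $O(nT^{-3})=O(1)$.

**Part (iii).** Let $\ell_2,\dots,\ell_{K^\star}$ be affine functions of $x_1$ that are maximal on consecutive nondegenerate subintervals of $[-1,1]$, with distinct slopes. Put $\alpha_1^\star=x_2$ and $\alpha_j^\star=\epsilon\ell_j$ for $j\ge2$. For small $\epsilon$, cells $1,2,3$ are pairwise adjacent, and $F_{23}$ contains a fixed set of positive surface measure.

For $A\in\mathcal V_+$ and $j=2,3$, we have $A_1-A_j=c_j(x_2-\epsilon\ell_j)$. Since $A_2-A_3$ does not involve $x_2$, we get $c_2=c_3$. Thus $J_{23}(A)\le C\epsilon|A|$, and
$$
\Gamma\ge\inf_{t>0}\Big\{\frac c{\epsilon t}+\frac{t^2}{2\tau_\alpha}\Big\}\ge c'\epsilon^{-2/3}.
$$

Now use $2K^\star-2$ experts. For each $j\ge2$, give $f_j$ the gate $T(1+\epsilon)\ell_j$, and give a copy of $f_1$ the gate $T(\ell_j+x_2)$. Almost everywhere the largest gate carries the correct expert, so
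$$
\mathrm{KL}_x\le\sum_{k\neq l}e^{-|\alpha_k(x)-\alpha_l(x)|}.
$$
The gradients of the gates are at least $cT$ apart, which gives $\mathrm{KL}\le C/T$. Lemma 2 yields $\mathcal E_{2K^\star-2}\ge-CT^2$ whp, with $C$ independent of $\epsilon$. Choose $\epsilon$ small. ∎

### A.10 Proof of Theorem 6

**Step 1: lower bound.** Let $K=K^\star$. Under $q$, take independently
$$
\log\lambda\sim\mathcal N(\log n,1),\qquad\omega=\alpha^\star+\frac{\xi}{\log n}+\frac{\xi'}n,\qquad\eta\sim\mathcal N(\eta^\star,I/n),
$$
where $\xi$ and $\xi'$ are standard Gaussian on $\mathcal V$ and $\mathcal V^\perp$.

For a small fixed $c$, the event $\Omega=\{|\xi|+|\xi'|\le c\log n\}$ fails with probability at most $e^{-c'\log^2n}$. We always have $|\log w_k|+|\log\bar w_k|\le C(1+\lambda|\omega|)$. So $\Omega^c$ contributes $o(1/n)$ to the expectations below.

On $\Omega$, each gate is maximal on a set of volume bounded below, so the load penalty is bounded. The prior density of $\log\lambda$ before reweighting is $1/(\pi\cosh s)$. Computing the Gaussian entropies gives
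$$
\mathrm{KL}(q,\widetilde\Pi_{K^\star})=\Lambda\log n+O(\log\log n).
$$

On $\Omega$, (3) gives $\alpha_j-\alpha_k\ge c\lambda\operatorname{dist}(\cdot,\Sigma)-C\lambda|\xi'|/n$ on $C_j$. Since $-\log w_j\le\sum_{k\ne j}\log(1+e^{\alpha_k-\alpha_j})$,
$$
\mathbb E_X[-\log w_{j^\star(X)}(X)]\le C\Big(\frac1\lambda+\frac{\lambda|\xi'|^2}{n^2}\Big).
$$
Together with $f_\theta\ge w_j\varphi_{\eta_j}$, this shows $\mathbb E_q\mathrm{KL}(\theta)=O(1/n)$. Thus $\mathbb E_q\log R_n$ has mean bounded below. Its positive part has mean at most $\mathbb E\,\mathbb E_qR_n=1$, so it is $O_P(1)$. We conclude that
$$
\widetilde{\mathcal E}_{K^\star}\ge-\Lambda\log n-O_P(\log\log n).
$$

**Step 2: localization.** Fix any $K$. Let $\varepsilon_n^2=M\log n/n$ and $\rho_n=e^{-(\log n)^{2/3}}$, and define
$$
B_n=\{h\le\varepsilon_n,\ \ |\omega|+|\beta|\le\log n,\ \ \min_k\bar w_k\ge\rho_n\}.
$$
The last two conditions fail with prior probability smaller than every power of $n$. With $r=\Lambda+2$, we have $\widetilde\Pi_K(\mathcal S_n^c)\le Cn^{-\Lambda-2}$. Lemma 1, with $\gamma=1/2$ and $M$ large, then gives
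$$
\int_{B_n^c}R_n\,d\widetilde\Pi_K\le n^{-\Lambda-1}\quad\text{whp}. \tag{13}
$$
If $K<K^\star$, then $B_n$ is eventually empty by Lemma 4. For $K\ge K^\star$ we shall prove
$$
\widetilde\Pi_K(B_n)\le(\log n)^C\,n^{-\Lambda-c(K-K^\star)}. \tag{14}
$$
The load factor is bounded, so it suffices to prove (14) for the prior before reweighting. Under that prior, $\lambda$, $\omega$ and $\eta$ are independent.

**Step 3: on $B_n$, every expert is within $n^{-c}$ of a true one.** Let $P_i$ be the difference between the $i$th moments of $\sum_kw_k\mathcal N(\mu_k,v_k)$ and $\mathcal N(\mu_0,v_0)$. It is a polynomial on the closed semialgebraic set where $w$ is a probability vector and all variances are nonnegative.

As in Belkin and Sinha (2010), Hilbert's basis theorem gives $i_0$ such that $P_1=\dots=P_{i_0}=0$ forces all moments to agree. In that case
$$
Q:=\sum_kw_k\big[(\mu_k-\mu_0)^2+(v_k-v_0)^2\big]=0 .
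$$
We use the following form of the Łojasiewicz inequality (Bochnak et al., 1998, Theorem 2.6.6 and Proposition 2.6.2). If $f,g$ are continuous semialgebraic functions on a closed semialgebraic set, and $f=0$ implies $g=0$, then $|g(t)|^N\le C(1+|t|)^{N'}|f(t)|$ for some $N,N',C$. Hence
$$
Q^N\le C(1+|\mu|+|v|)^{N'}\sum_{i\le i_0}P_i^2. \tag{15}
$$

Let $\theta\in B_n$. Outside a set of inputs of probability $O(n^{-1/2}\log n)$, we have $h_x\le n^{-1/4}$. Fix such an $x$. The event $\{|Y|>\log n\}$ shows that the experts with $\sigma_k>\log^2n$ have total weight $O(n^{-1/4})$. Discard them and renormalize.

The remaining mixture is within $O(n^{-1/4})$ of $f^\star(\cdot\mid x)$ in total variation. Truncating at $|y|=\log^3n$ shows that $|P_i|\le n^{-1/4}(\log n)^C$ for $i\le i_0$. By (15), $Q\le n^{-c}$.

Each expert $k$ has $w_k\ge\rho_n/2$ on a set of probability at least $\rho_n/2=n^{-o(1)}$. It is therefore not discarded. Moreover, on a subset of some cell $C_j$ of probability $n^{-o(1)}$,
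$$
|\beta_k(x)-\beta_j^\star(x)|+|\sigma_k^2-\sigma_j^{\star2}|\le n^{-c/2+o(1)} .
$$
The bound on affine functions used in Lemma 5 gives $|\eta_k-\eta^\star_j|\le n^{-c'}$. Write $j(k)$ for this $j$. By Lemma 4, all $K^\star$ groups $\{k:j(k)=j\}$ are nonempty for large $n$. There are finitely many labelings $j(\cdot)$, so we may fix one.

**Step 4: mass of the gates.** On $B_n$, Lemma 3 gives $\lambda\ge c/(\varepsilon_n^2\log n)$. This event has probability at most $C\varepsilon_n^2\log n$.

Lemma 5 supplies a pair $(k,k')$ for each facet, and there are finitely many possible choices. For the resulting linear map $\mathcal L\omega=((\omega_k-\omega_{k'})|_F)_F$, inequality (7) gives $|\mathcal L\omega|\le C\varepsilon_n^2\log n$.

On vectors that are constant within groups, $\mathcal L$ is the map whose kernel is $\mathcal V$. So $\mathcal L$ has rank at least $m^\star$, and this event has probability at most $C(\varepsilon_n^2\log n)^{m^\star}$.

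**Step 5: mass of the experts.** Choose a representative in each group. Fix the gates and the differences between each expert and its representative. By Step 3, these differences range over a set of volume at most $Cn^{-c'(K-K^\star)}$. What remains free is one common shift in $\mathbb R^{d+2}$ for each group.

Let $\Psi_j(\theta)=\mathbb E_\theta[\mathbf 1_{C_j}(X)s_j(Y,X)]$, with $s_j$ as in Section A.6. The corresponding expectation under the truth is zero. By Cauchy–Schwarz, $|\Psi(\theta)|\le C\varepsilon_n$ on $B_n$. The derivative of $\Psi_j$ with respect to the shift of group $l$ is
$$
\sum_{k:\,j(k)=l}\mathbb E_X\Big[\mathbf 1_{C_j}w_k\int s_j\,\nabla_\eta\varphi_{\eta_k}^\top\,dy\Big].
$$
By Lemma 4 and Step 3, this Jacobian tends to $\mathcal I$. The convergence is uniform along segments joining points of $B_n$ with the same gates and labeling. Any two admissible shifts therefore differ by at most $C\varepsilon_n$.

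The prior density of $\eta$ is bounded. So, given the gates, the admissible experts have probability at most
$$
C\varepsilon_n^{K^\star(d+2)}\,n^{-c'(K-K^\star)}.
$$
Multiplying this by the two bounds of Step 4 proves (14).

**Step 6: conclusion.** Markov's inequality, (13) and (14) give the upper bounds on $\widetilde Z_K$. With Step 1 and $\widetilde{\mathcal E}_K\le\log\widetilde Z_K$, they prove the evidence asymptotics and the consistency of both selection rules. They also show that the posterior concentrates on $\{\kappa=K^\star\}\cap B_n$. The rates then follow from (8). ∎

## References

Bariletto, N., Nguyen, H., Ho, N. and Rinaldo, A. (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *FOCS*.

Bhattacharya, A., Pati, D. and Plummer, S. (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.

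Bishop, C. M. and Svensén, M. (2003). Bayesian hierarchical mixtures of experts. *UAI*.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *ICML*.

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Annals of Statistics*, 21.

Fúquene, J., Steel, M. and Rossell, D. (2019). On choosing mixture components via non-local priors. *JRSS B*, 81.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation*, 3.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Annals of Statistics*, 39.

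Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *JMLR*, 15.

Nguyen, H., Akbarian, P., Yan, F. and Ho, N. (2024). Statistical perspective of top-K sparse softmax gating mixture of experts. *ICLR*.

Nguyen, H., Nguyen, T. and Ho, N. (2023). Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory*, 33.

Rastegar, R. (2026). Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124.

Shazeer, N. et al. (2017). Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. *ICLR*.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37.

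Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics*, 32.

Wang, C. and Yang, Y. (2024). Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Waterhouse, S., MacKay, D. and Robinson, A. (1996). Bayesian methods for mixtures of experts. *NIPS 8*.

Zhang, Y. and Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *JRSS B*, 86.
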